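# Optimal rates of the greedy rule for split feasibility problems with a continuum of operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent problem of finding a point $x$ in finitely many closed convex subsets of a Hilbert space such that $A_kx$ lies in finitely many closed convex sets for every $k\in[0,1]^d$. The linear operators $A_k$ depend on $k$ with Hölder regularity $s\in(0,2]$ in operator norm. At each point it chooses, a method sees only the most violated constraint. We determine, up to constant factors, the best dimension-free worst-case residual of deterministic methods after $n$ such greedy calls. It is $n^{-1/\beta}$, with an explicit exponent $\beta=\beta(d,s)$. For one real parameter the rate is $n^{-5/8}$ for Lipschitz families and $n^{-5/7}$ for families with a Lipschitz derivative. The latter cannot be improved even when $A_k$ is a quadratic polynomial in $k$. The classical rate $n^{-1/2}$ can be beaten if and only if $d<2s$. The optimal rate is attained by an inertial method that needs no operator norms, and that either stops at a solution or converges strongly to the solution nearest its starting point. Only greedy calls are counted. The method also uses finite-dimensional Gaussian integrals, which are assumed exact.

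## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a linear operator lies in another. Censor and Segal [2] replaced the two sets by fixed point sets. Gebrie and Bedane [3] study a generalization in which the image condition is imposed for a whole family of operators $A_k$, indexed by a set $\Lambda\subset\mathbb R$.

For finite $\Lambda$ and demimetric mappings, the algorithm of [3] converges strongly. It uses only the most violated constraints, takes a step size free of operator norms, and adds an inertial term to gain speed. However, its convergence theorem gives no rate, and it requires the inertial term to be negligible compared with the anchoring step. Two questions remain. Can inertia give a better rate when only the most violated constraint is seen? How does the answer depend on the family $(A_k)$?

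We answer both questions for metric projections and a continuum of operators. Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $\Lambda=[0,1]^d$ with $d\ge1$. The problem is to

$$\text{find } x\in\bigcap_{i=1}^N C_i\quad\text{such that}\quad A_kx\in\bigcap_{j=1}^M Q_j\quad\text{for all }k\in\Lambda. \tag{1}$$

This is also a robust split feasibility problem with uncertain parameter $k$; see Uderzo [4] for solvability and error bounds in the robust setting. We measure infeasibility by

$$r(x)=\max\Big\{\max_i\operatorname{dist}(x,C_i),\ \max_{j,k}\operatorname{dist}(A_kx,Q_j)\Big\}.$$

A *greedy call* at $x$ evaluates the projection for a constraint that attains this maximum.

The step of Polyak [5], which underlies the norm-free step sizes of [3, 6], gives $r=O(n^{-1/2})$ for the best of $n$ iterates. For one operator and one pair of sets, Nesterov's method [7] applied to the sum of squared distances gives $O(n^{-1})$. It does not apply to $r^2$, which is not differentiable.

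Greedy, or remotest set, control remains an active subject; see [8]. In robust optimization a greedy call is known as a pessimization oracle, and the general first-order bounds are of order $\varepsilon^{-2}$ for accuracy $\varepsilon$ [9, 10]. The closest results concern piecewise smooth functions for which only the active piece is seen. Zhang and Sra [11] analyze a bundle-level method for such functions. Lin and Zhang [12] accelerate it, with a number of calls proportional to the number of pieces. In (1) there are infinitely many pieces. Carmon et al. [13] treat finite maxima in a different model, in which the method chooses the component to evaluate. For greedy calls on (1) we know of no earlier dimension-free rate better than $n^{-1/2}$.

Suppose that (1) is consistent and that $k\mapsto A_k$ has regularity $s\in(0,2]$ in operator norm. Here $s=1$ means Lipschitz and $s=2$ means a Lipschitz derivative. Put

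$$p=\frac ds,\qquad q=\frac d{\min\{s,1\}},\qquad \beta=\min\Big\{2,\ \frac{4+2p+2q}{4+q}\Big\}. \tag{2}$$

We prove two results.

- **Upper bound (Theorem 1).** An inertial algorithm reaches $r=O(n^{-1/\beta})$ after $n$ greedy calls. Its only inputs are $d$, $s$ and a starting point. It either stops at a solution or converges strongly to the solution nearest that point.
- **Lower bound (Theorem 2).** No deterministic method that accesses the sets $Q_j$ through greedy calls has a better dimension-free rate, even if it knows the operators and the sets $C_i$. For $s=2$ this holds with $A_k$ a quadratic polynomial in $k$, so further smoothness does not help.

In particular, acceleration is possible exactly when $d<2s$. Some of the optimal rates are as follows.

| Dependence on $k$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Lipschitz | $n^{-5/8}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
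| Lipschitz derivative, or smoother | $n^{-5/7}$ | $n^{-3/5}$ | $n^{-7/13}$ | $n^{-1/2}$ |

The exponent balances two costs that appear in both proofs. With inertial parameter $K/(K+1)$, the smooth part of the problem costs $\varepsilon^{-2}/K$ calls. The switching between constraints costs $\varepsilon^{-p}K^{q/2}$ calls in each of $K$ steps.

These are statements about the number of greedy calls. We do not count the work of maximizing over $k$ or the other computations of the method. The dimension of the hard instances grows with $n$. General demimetric mappings are not treated.

Several ingredients are borrowed. Querying a convex combination of the current point and a point that satisfies earlier cuts comes from accelerated level methods [14], and keeping the current point fixed during several cuts appears in [12]. Cutting through a centre of gravity and the resisting oracle are classical [15]. Centroids of log-concave priors have been used in the same way in learning theory [16]. Our chaining estimate follows Talagrand's small-ball argument [17]. The net in Lemma 5 adapts Minty's parametrization [18] and Dudley's approximation of convex bodies [19]. Strong convergence is enforced by Haugazeau's projection device [20].

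Section 2 collects the tools. Section 3 states the method and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 gives applications.

## 2. Preliminary

Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_S$ satisfies $\langle x-P_Sx,\,z-P_Sx\rangle\le0$ for all $z\in S$. The map $I-P_S$ is firmly nonexpansive, and it is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,S)^2$.

A *polyhedron* is an intersection of finitely many closed half-spaces. Fix $v\in H$ and $\sigma>0$. Given a polyhedron $P$, let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace that contains the normals of $P$. Define the *mass* of $P$ and, when the mass is positive, its *centre* by

$$\mu(P)=\Pr(v+\sigma\xi\in P),\qquad z(P)=\mathbb E\,[\,v+\sigma\xi\mid v+\sigma\xi\in P\,].$$

Neither depends on the subspace, because the component of $\xi$ orthogonal to the normals is centred and independent of the rest. We always take the subspace large enough to contain the finitely many vectors under discussion.

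**Lemma 1.** *Let $P$ be a polyhedron with $\mu(P)>0$.*

*(i) If a closed half-space $S$ does not contain $z(P)$, then $\mu(P\cap S)\le(1-1/e)\mu(P)$.*

*(ii) $\|z(P)-v\|^2\le2\sigma^2\log(1/\mu(P))$.*

*(iii) If $W=-W$ is a polyhedron and $\bar x\in H$, then $\mu(\bar x+W)\ge e^{-\|\bar x-v\|^2/(2\sigma^2)}\Pr(\sigma\xi\in W)$.*

**Proof.** Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$. This is the log-concave form of Grünbaum's inequality [21], and it gives (i).

For (ii), put $\bar\xi=(z(P)-v)/\sigma$. Jensen's inequality gives
$$e^{\|\bar\xi\|^2}\le\mathbb E\big[e^{\langle\bar\xi,\xi\rangle}\mid v+\sigma\xi\in P\big]\le e^{\|\bar\xi\|^2/2}/\mu(P).$$

For (iii), put $h=(\bar x-v)/\sigma$. A change of variables and the symmetry of $W$ give
$$\mu(\bar x+W)=e^{-\|h\|^2/2}\,\mathbb E\big[\cosh\langle h,\xi\rangle\,\mathbf 1_{\{\sigma\xi\in W\}}\big].\qquad\square$$

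**Lemma 2** (Šidák [22]). *If $Z_1,\dots,Z_m$ are centred and jointly Gaussian, and $\delta_1,\dots,\delta_m\ge0$, then*
$$\Pr(|Z_i|\le\delta_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le\delta_i).$$

## 3. Proposed method

We make the following assumptions.

**(A1)** The sets $C_i$ and $Q_j$ are closed and convex, and each $A_k:H_1\to H_2$ is bounded and linear.

**(A2)** There are $s\in(0,2]$ and $a\ge1$ such that $\|A_k\|\le a$ for all $k\in\Lambda$, and:

- if $s\le1$, then $\|A_k-A_l\|\le a|k-l|^s$;
- if $s>1$, then $k\mapsto A_k$ is differentiable in operator norm, with $\|A'_k\|\le a$ and $\|A'_k-A'_l\|\le a|k-l|^{s-1}$.

**(A3)** The solution set $\Gamma$ of (1) is nonempty.

A *constraint* $c=(B,S)$ is one of the pairs $(I,C_i)$ or $(A_k,Q_j)$. Write

$$y_c(x)=(I-P_S)Bx,\qquad g_c(x)=B^*y_c(x),\qquad f(x)=\tfrac12r(x)^2.$$

Then $r(x)=\max_c\|y_c(x)\|$, and the maximum is attained because $\Lambda$ is compact. The function $r$ is $a$-Lipschitz and vanishes exactly on $\Gamma$.

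From a greedy call at $w$ we use only $r(w)$ and $g(w):=g_c(w)$, where $c$ is any maximizing constraint. These define the affine function

$$\ell_w(x)=f(w)+\langle g(w),x-w\rangle .$$

**Lemma 3.** *If the call at $w$ selects $c$, then for every $x\in H_1$,*

$$\|g(w)-g_c(x)\|^2\le2a^2\big(f(x)-\ell_w(x)\big). \tag{3}$$

*In particular, $\ell_w\le0$ on $\Gamma$, and $g(w)\ne0$ whenever $r(w)>0$.*

**Proof.** Put $y=y_c(x)$ and $y'=y_c(w)$. The projection inequality gives $\langle y',Bx-Bw\rangle\le\langle y',y-y'\rangle$. Hence

$$f(x)-\ell_w(x)\ge\tfrac12\|y\|^2-\tfrac12\|y'\|^2-\langle y',y-y'\rangle=\tfrac12\|y-y'\|^2 .$$

Now use $\|B\|\le a$. $\square$

The method is built from the following procedure. Its inputs are a point $x$ whose residual $r_0=r(x)>0$ is known, a point $v$, a radius $R>0$, and positive integers $K$ and $T$. Masses and centres are taken with this $v$ and with $\sigma=R/\sqrt T$.

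**Procedure** $\mathrm{Cycle}(x,v,R,K,T)$. Set $P=H_1$ and repeat the following.

**(a)** Put $z=z(P)$ and make a greedy call at $w=\dfrac{Kx+z}{K+1}$.

**(b)** If $(K+1)f(w)\le Kf(x)+r_0^2/4$, replace $x$ by $w$. This is a *serious step*. After the $K$-th serious step, return $x$ and report *success*.

**(c)** Otherwise, intersect $P$ with the half-space

$$\big\{z':\ \ell_w(z')\le r_0^2/4+K\big(f(x)-\ell_w(x)\big)\big\}. \tag{4}$$

This is a *null step*. If now $\mu(P)<e^{-T}$, stop and report *failure*.

**Remark 1.** Suppose the current $x$ was obtained from $x^-$ with centre $z^-$. Then the next trial point is
$$w=x+\frac K{K+1}(x-x^-)+\frac1{K+1}(z-z^-).$$
Thus the procedure is an inertial method, with a parameter close to $1$ when $K$ is large.

**Lemma 4.** *A cycle makes at most $3T$ null steps. Every centre it uses satisfies $\|z-v\|\le\sqrt2R$, and every value of $x$ satisfies $r(x)\le r_0$. If it starts at $x$ and returns $x^+$, then*

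$$r(x^+)^2\le\tfrac34r_0^2,\qquad\|x^+-v\|\le\tfrac12\|x-v\|+\sqrt2R. \tag{5}$$

**Proof.** Since $K\ell_w(x)+\ell_w(z)=(K+1)f(w)$, the half-space (4) excludes $z$ in a null step. By Lemma 1(i), the mass is then multiplied by at most $1-1/e<e^{-1/3}$. This bounds the number of null steps. Centres are used only while $\mu(P)\ge e^{-T}$, so Lemma 1(ii) gives $\|z-v\|\le\sqrt2R$.

A serious step gives
$$f(w)-\frac{r_0^2}4\le\frac K{K+1}\Big(f(x)-\frac{r_0^2}4\Big).$$
Put $\theta=(K/(K+1))^K$, so that $\theta\le\frac12$. The bounds on $r$ follow. Finally, $x^+$ is a convex combination of the starting point, with weight $\theta$, and of centres. $\square$

In the algorithm below, $\Omega$ always denotes the set of $x$ such that $\ell_w(x)\le0$ for every point $w$ called so far, including those called inside cycles. It is a shrinking polyhedron that contains $\Gamma$. The numbers $p$ and $q$ are those of (2).

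**Algorithm 1.** Choose $u\in H_1$. Set $x_0=u$, make a greedy call at $x_0$, and set $m=0$.

**STEP 1.** If $r(x_m)=0$, stop. Otherwise put $v_m=P_\Omega u$ and make a greedy call at $v_m$. If $r(v_m)^2\le\frac34r(x_m)^2$, set $x_{m+1}=v_m$ and go to STEP 5.

**STEP 2.** Put $R=r(v_m)^2/\|g(v_m)\|$ and $\hat a=\|g(v_m)\|/r(v_m)$.

**STEP 3.** Put $X=\max\{\|x_m\|,\|v_m\|+2R\}$ and

$$\rho=\frac{\hat aR}{r(x_m)},\qquad\bar\rho=\frac{\hat aX}{r(x_m)},\qquad K=\max\Big\{1,\Big\lfloor\big(\rho^2/\bar\rho^{\,p}\big)^{2/(4+q)}\Big\rfloor\Big\},\qquad T=\Big\lceil\frac{\rho^2}K\Big\rceil .$$

Run $\mathrm{Cycle}(x_m,v_m,R,K,T)$. On success, let $x_{m+1}$ be the returned point and go to STEP 5.

**STEP 4.** If $\operatorname{dist}(v_m,\Omega)>R$, double $R$. Otherwise double $\hat a$. Return to STEP 3.

**STEP 5.** Increase $m$ by one and return to STEP 1.

## 4. Convergence analysis

The first lemma counts the essentially different gradients $g_c(x)$ at one point $x$. It is the only place where the regularity of $k\mapsto A_k$ enters the estimates.

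**Lemma 5.** *There is $C_0=C_0(d,s,N,M)$ with the following property. Suppose that $r(x)\le r_0$, $\|x\|\le X$ and $\kappa:=aX/r_0\ge1$. Then the set*
$$\mathcal G(x)=\{g_c(x)/(ar_0):\ c\text{ a constraint}\}$$
*lies in the unit ball. For every $\eta\in(0,1]$ it contains an $\eta$-net with at most $C_0\kappa^p\eta^{-q}$ points.*

**Proof.** The first assertion is clear. The sets $C_i$ contribute $N$ points, so it suffices to treat one set $Q_j$. Write

$$\gamma=A_kx/r_0,\qquad y=(I-P_{Q_j/r_0})\gamma,\qquad\hat g=A_k^*y/a,$$

as functions of $k$. Then $\|y\|\le1$, and $\hat g$ runs through the relevant part of $\mathcal G(x)$. Let $\Delta$ denote the difference between two parameter values. We have

$$\|\Delta\hat g\|\le\|\Delta A\|/a+\|\Delta y\|. \tag{6}$$

**Case 1: $s\le1$.** Here $\|\Delta y\|\le\|\Delta\gamma\|\le\kappa|\Delta k|^s$, so $\|\Delta\hat g\|\le2\kappa|\Delta k|^s$. Divide $\Lambda$ into $O((\kappa/\eta)^{d/s})$ pieces of diameter at most $(\eta/2\kappa)^{1/s}$, and take one value of $\hat g$ from each.

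**Case 2: $1<s\le2$.** Substitute $k_i=\sin^2(\kappa^{-1/s}\zeta_i)$. All three functions are then defined for every $\zeta\in\mathbb R^d$, and $\Lambda$ is the image of $O(\kappa^{d/s})$ unit cubes. The substitution has derivative of norm at most $\kappa^{-1/s}$, and this derivative varies by at most $2\kappa^{-1}|\Delta\zeta|^{s-1}$. So (A2) and the chain rule give

$$\|\Delta A\|\le a|\Delta\zeta|,\qquad\|\gamma'(\zeta)-\gamma'(\zeta')\|\le3|\zeta-\zeta'|^{s-1}.$$

Fix one unit cube $U$ and a point $\zeta_0\in U$. Put $J=\gamma'(\zeta_0)$ and $L_0=3(\sqrt d+1)$. The map $\zeta\mapsto\gamma(\zeta)-J\zeta$ is $L_0$-Lipschitz on the ball of radius $\sqrt d+1$ about $\zeta_0$.

The convex function $\varphi=\frac12\operatorname{dist}(\cdot,Q_j/r_0)^2$ has gradient $y(\zeta)$ at $\gamma(\zeta)$. Also $0\le\varphi(\gamma(\zeta))\le\frac12$ for all $\zeta\in\mathbb R^d$. Hence, for $\zeta\in U$ and $|\omega|=1$,

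$$\tfrac12\ge\varphi(\gamma(\zeta+\omega))-\varphi(\gamma(\zeta))\ge\langle J^*y(\zeta),\omega\rangle-L_0 .$$

Thus $|J^*y|\le L_0+\frac12$ on $U$. It follows that the map

$$\Psi(\zeta)=J^*y(\zeta)+L_0^2\zeta$$

sends $U$ into a subset of $\mathbb R^d$ whose diameter is bounded in terms of $d$.

For two points of $U$, firm nonexpansiveness gives

$$\|\Delta y\|^2\le\langle\Delta y,\Delta\gamma\rangle\le\langle J^*\Delta y,\Delta\zeta\rangle+\tfrac12\|\Delta y\|^2+\tfrac12L_0^2|\Delta\zeta|^2 .$$

Therefore $\frac12\|\Delta y\|^2+\frac12L_0^2|\Delta\zeta|^2\le\langle\Delta\Psi,\Delta\zeta\rangle$. This implies $|\Delta\zeta|\le2|\Delta\Psi|$ and then $\|\Delta y\|\le2|\Delta\Psi|$. By (6), $\|\Delta\hat g\|\le4|\Delta\Psi|$.

Dividing $\Psi(U)$ into $O(\eta^{-d})$ pieces of diameter at most $\eta/4$ gives an $\eta$-net for $\hat g(U)$. Summing over the cubes gives $O(\kappa^{d/s}\eta^{-d})$ points. $\square$

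The next lemma shows that a cycle with large enough parameters can fail only because its radius is too small.

**Lemma 6.** *Consider $\mathrm{Cycle}(x,v,R,K,T)$. Let $X\ge\max\{\|x\|,\|v\|+2R\}$ satisfy $aX\ge r_0$. Suppose that*

$$TK\ge(24aR/r_0)^2,\qquad\text{and}\qquad K=1\ \text{ or }\ T\ge32\,C_0\,(aX/r_0)^pK^{1+q/2}. \tag{7}$$

*If the cycle fails, then no $\bar x$ with $\|\bar x-v\|\le R$ satisfies $\ell_w(\bar x)\le0$ for all points $w$ called in the cycle.*

**Proof.** Suppose that such an $\bar x$ exists. We show that the final polyhedron $P$ has mass at least $e^{-T}$, which contradicts failure.

Index the null steps by $t$. Let $w_t$ be the point called at step $t$, and let $x^t$ be the value of $x$ at that step. Put

$$\hat g_t=\frac{g(w_t)}{ar_0},\qquad\delta_t=\frac{f(x^t)-\ell_{w_t}(x^t)}{r_0^2}\ge0,\qquad\eta=K^{-1/2},\qquad\tau=\frac{a\sigma}{r_0}.$$

The first condition in (7) says that $\tau\eta\le1/24$. By (4), the vector $\bar x+\sigma\xi$ belongs to $P$ on the symmetric event

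$$\mathcal E=\big\{\tau|\langle\hat g_t,\xi\rangle|\le\tfrac14+K\delta_t\ \text{ for all }t\big\}.$$

Since $\|\bar x-v\|^2/(2\sigma^2)\le T/2$, Lemma 1(iii) gives $\mu(P)\ge e^{-T/2}\Pr(\mathcal E)$. It remains to prove that $\Pr(\mathcal E)\ge e^{-T/2}$.

*Nets.* The points $x^t$ take at most $K$ values. By Lemma 4, each value $x'$ satisfies $r(x')\le r_0$ and $\|x'\|\le X$. Let $I$ be the least nonnegative integer with $2^I\eta\ge1$. For each value $x'$ and each $0\le i<I$, choose a $2^i\eta$-net $\mathcal N_i\subset\mathcal G(x')$ as in Lemma 5. Put $\mathcal N_I=\{0\}$.

For $i<I$, assign to each $\pi\in\mathcal N_i$ a point $\pi'\in\mathcal N_{i+1}$ with $\|\pi-\pi'\|\le2^{i+1}\eta$, and impose

$$|\langle\pi-\pi',\xi\rangle|\le2^{-i}\eta. \tag{8}$$

Summing along chains, these conditions imply $|\langle\pi,\xi\rangle|\le2\eta$ for all $\pi\in\mathcal N_0$.

With $Z$ a standard normal variable, each event (8) has probability at least
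$$\Pr(|Z|\le2^{-2i-1})\ge4^{-(i+1)}\ge e^{-2(i+1)}.$$
Since $q\ge1$, the negative logarithms of all these probabilities, over all values $x'$, sum to at most

$$K\sum_{i\ge0}2(i+1)\,C_0(aX/r_0)^p(2^i\eta)^{-q}\le8C_0(aX/r_0)^pK^{1+q/2}\le T/4$$

when $K\ge2$. When $K=1$ we have $I=0$, and there are no such events.

*Remainders.* By (3), $\hat g_t$ lies within $\sqrt{2\delta_t}$ of a point of $\mathcal G(x^t)$. So $\hat g_t=\pi_t+\tilde g_t$, where $\pi_t$ is in the set $\mathcal N_0$ belonging to $x^t$ and

$$\|\tilde g_t\|\le\eta\big(1+\sqrt{2K\delta_t}\big)\le\eta\big(\tfrac32+K\delta_t\big)\le12\eta\big(\tfrac18+K\delta_t\big).$$

Impose also

$$|\langle\tilde g_t,\xi\rangle|\le2\|\tilde g_t\|. \tag{9}$$

There are at most $3T$ events (9). Each has probability at least $\Pr(|Z|\le2)>e^{-1/12}$.

If all the events (8) and (9) occur, then

$$\tau|\langle\hat g_t,\xi\rangle|\le2\tau\eta+24\tau\eta\big(\tfrac18+K\delta_t\big)\le\tfrac14+K\delta_t$$

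for every $t$, so $\mathcal E$ occurs. Lemma 2 now gives $\Pr(\mathcal E)\ge e^{-T/4}e^{-T/4}$. $\square$

**Theorem 1.** *Assume (A1)–(A3), and put $D=\|u\|+\operatorname{dist}(u,\Gamma)$. There is a constant $C_*$, depending only on $d$, $s$, $N$ and $M$, such that the following hold for Algorithm 1.*

*(i) The residuals $r(x_m)$ decrease. For every $0<\varepsilon\le aD$, an iterate with $r(x_m)\le\varepsilon$ is found within*
$$C_*\,(aD/\varepsilon)^\beta$$
*greedy calls.*

*(ii) Either the algorithm stops at a point of $\Gamma$, or $x_m$ converges strongly to $P_\Gamma u$.*

**Proof.** Put $D_0=\operatorname{dist}(u,\Gamma)$. We call the work that leads from $x_m$ to $x_{m+1}$ the $m$-th *pass*.

*Boundedness.* The point $v_m$ is the projection of $u$ onto a closed convex set containing $P_\Gamma u$. Hence $\|v_m-u\|\le D_0$ and $\|v_m-P_\Gamma u\|\le D_0$.

The radius chosen in STEP 2 is twice the distance from $v_m$ to $\{\ell_{v_m}\le0\}$. It is doubled only when $\operatorname{dist}(v_m,\Omega)>R$. So, throughout the pass,

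$$R\le2\operatorname{dist}(v_m,\Omega)\le2D_0. \tag{10}$$

By Lemma 4, all centres lie within $(1+2\sqrt2)D_0\le4D_0$ of $u$. By convexity, so do all iterates. Therefore $X\le5D$.

*The parameters.* Consider a pass that reaches STEP 2, and put $r_0=r(x_m)$. Initially $\hat a\le a$ and $\rho=r(v_m)/r_0>\sqrt3/2$. Each failure doubles $\rho$. We always have $\bar\rho\ge2\rho>1$ and $aX\ge2aR\ge2r(v_m)>r_0$.

The definitions of $K$ and $T$ give $TK\ge\rho^2$. When $K\ge2$, they also give

$$T\ge\rho^2/K\ge\bar\rho^{\,p}K^{1+q/2}.$$

In particular, $K\le T$ in all cases.

Put $C_1=\max\{24,(32C_0)^{1/p}\}$. If $\hat a\ge C_1a$, then (7) holds. A failure then forces $\operatorname{dist}(v_m,\Omega)>R$, since otherwise $\bar x=P_\Omega v_m$ would contradict Lemma 6. So $\hat a$ is doubled only while $\hat a<C_1a$. Consequently

$$\rho\le\bar\rho\le\rho_*:=10\,C_1aD/r(x_m).$$

As $\rho$ doubles after each failure, the pass is finite.

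*The cost of a pass.* If $p\ge2$, then $\beta=2$ and $\rho^2/K\le\rho\bar\rho^{\,\beta-1}$. If $p<2$, then $\beta-1=(2p+q)/(4+q)$. In that case the bound $K\ge\frac12(\rho^2/\bar\rho^{\,p})^{2/(4+q)}$ gives

$$\rho^2/K\le2\rho\cdot\rho^{q/(4+q)}\bar\rho^{\,2p/(4+q)}\le2\rho\bar\rho^{\,\beta-1}.$$

In both cases $T\le4\rho\rho_*^{\beta-1}$. A cycle makes at most $3T+K\le4T$ calls. Summing the geometric series in $\rho$ shows that the pass makes at most $1+32\rho_*^\beta$ calls.

*Proof of (i).* We have $r(x_0)\le aD$. By STEP 1 and (5), $r(x_{m+1})\le\frac{\sqrt3}2r(x_m)$. So the cost bounds of the passes with $r(x_m)>\varepsilon$ are dominated by a geometric series with sum $O((aD/\varepsilon)^\beta)$.

*Proof of (ii).* Suppose that the algorithm does not stop. Since $\Omega$ shrinks, for $m'\ge m$ we have

$$\|v_{m'}-v_m\|^2\le\|v_{m'}-u\|^2-\|v_m-u\|^2 .$$

The norms $\|v_m-u\|$ are nondecreasing and at most $D_0$. Thus $v_m$ converges strongly to a point $v_\infty$ with $\|v_\infty-u\|\le D_0$.

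The point $v_{m+1}$ lies in $\Omega$ throughout the $m$-th pass, so (10) gives $R\le2\|v_{m+1}-v_m\|$. By (5),

$$\|x_{m+1}-v_m\|\le\tfrac12\|x_m-v_m\|+3\|v_{m+1}-v_m\|.$$

This also holds when $x_{m+1}=v_m$. The iterates are bounded, so taking upper limits shows that $x_m\to v_\infty$. Since $r(x_m)\to0$, we have $v_\infty\in\Gamma$. Together with $\|v_\infty-u\|\le D_0$, this gives $v_\infty=P_\Gamma u$. $\square$

## 5. Optimality of the rate

We take $N=M=1$ and write $C$ and $Q$ for the two sets. The method is given the spaces, the set $C$ and all the operators $A_k$ in advance.

A greedy call at $x$ returns an index $k$ that maximizes $\operatorname{dist}(A_kx,Q)$, together with the vector $(I-P_Q)A_kx$. It does so even if $C$ is the more violated set. The method may choose among tied indices. It therefore receives at least the information used in [3] and in Algorithm 1.

We first construct a surface with many well-separated supporting hyperplanes.

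**Lemma 7.** *There are $c_0\in(0,\frac12]$ and $a_0\ge1$, depending only on $d$ and $s$, with the following property. For $0<\varepsilon\le c_0$ and every integer $K\ge1$, there are a Euclidean space $E$, a map $\gamma:\Lambda\to E$ obeying the bounds of (A2) with constant $a_0$, and at least $c_0\varepsilon^{-p}K^{q/2}$ vectors $h_i\in E$ with $\|h_i\|\le1$, such that:*

*(a) each function $\psi_i(k)=-\langle h_i,\gamma(k)\rangle$ takes values in $[0,\frac14]$ and vanishes at some $k_i\in\Lambda$;*

*(b) $\psi_i(k)+\psi_j(k)\ge\varepsilon\big(1/K+\|h_i-h_j\|^2\big)$ for all $k\in\Lambda$ and $i\ne j$.*

*If $s=2$, then $\gamma$ is a quadratic polynomial.*

**Proof.** Put $\delta=144d\,\varepsilon$, and take $c_0$ so small that $\delta\le1$. Choose $\eta\in(0,1]$ and positive integers $\nu,\nu'$ as follows.

| | $\eta$ | $\nu$ | $\nu'$ |
|---|---|---|---|
| $s\le1$ | $K^{-1/2}$ | $\lfloor(\sqrt K/\delta)^{1/s}\rfloor$ | $1$ |
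| $1<s<2$ | $1$ | $\lfloor\delta^{-1/s}\rfloor$ | $\lfloor\sqrt K\rfloor$ |
| $s=2$ | $1$ | $1$ | $\lfloor\sqrt{K/\delta}\rfloor$ |

In each case

$$\frac{\nu^{-s}\eta}{\nu'^2}\ge\frac\delta K,\qquad\frac{\nu^{-s}}\eta\ge\delta,\qquad(\nu\nu')^d\ge4^{-d}\delta^{-p}K^{q/2}. \tag{11}$$

Divide $\Lambda$ into $\nu^d$ cubes $U$ of side $1/\nu$. Let $\zeta_U(k)$ be the affine coordinate that maps $U$ onto $[0,1]^d$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\frac13,\frac23]^d$. When $s=2$ there is only one cube, and we take $\chi\equiv1$ instead. Define

$$\gamma(k)=\Big(1,\ \big(\nu^{-s}\chi(\zeta_U)\,(1,\zeta_U,|\zeta_U|^2)\big)_U\Big)\in E=\mathbb R\times(\mathbb R^{d+2})^{\nu^d}.$$

The blocks have disjoint supports. So the part of $\gamma$ after the first coordinate has $j$-th derivative of size $O(\nu^{j-s})$ for $j=0,1,2$. Treating $|k-l|\le1/\nu$ and $|k-l|>1/\nu$ separately gives the bounds of (A2), with a constant independent of $\nu$.

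Index the vectors by pairs $i=(U,\omega)$, where $\omega$ ranges over a grid of $\nu'^d$ points in $[\frac13,\frac23]^d$ with spacing $1/(3\nu')$. Let $h_i$ have first coordinate $-\frac\eta4\nu^{-s}$, block $U$ equal to

$$\frac\eta4\Big(1-\frac{|\omega|^2}d,\ \frac{2\omega}d,\ -\frac1d\Big),$$

and all other blocks zero. Then $\|h_i\|\le\eta$ and

$$\psi_i=\frac{\eta\nu^{-s}}4\Big[1-\chi(\zeta_U)\Big(1-\frac{|\zeta_U-\omega|^2}d\Big)\Big].$$

On $U$, the bracket lies between $|\zeta_U-\omega|^2/d$ and $1$, and it vanishes where $\zeta_U=\omega$. Off $U$ it equals $1$. This proves (a).

Let $i=(U,\omega)$ and $j=(U',\omega')$ be distinct. Put $t_{ij}=|\omega-\omega'|^2/d$ if $U=U'$, and $t_{ij}=1$ otherwise. The formulas above give

$$\psi_i+\psi_j\ge\frac{\eta\nu^{-s}}8t_{ij},\qquad\|h_i-h_j\|^2\le4\eta^2t_{ij},\qquad t_{ij}\ge\frac1{9d\nu'^2}.$$

Hence

$$\psi_i+\psi_j\ge\frac{\nu^{-s}}{144d}\Big(\frac\eta{\nu'^2}+\frac{\|h_i-h_j\|^2}\eta\Big).$$

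Now (11) gives (b). It also gives the required number of vectors, after decreasing $c_0$. $\square$

**The instances.** Suppose that $\varepsilon\le c_0$ and $\varepsilon^2\le1/K$. Keep $L$ of the vectors $h_i$. For each pair $t=(i,l)$ with $1\le i\le L$ and $1\le l\le K$, put $\varepsilon_t=\varepsilon(1+l/K)$. We call $i$ the *label* of $t$. Let $(e_t)$ be an orthonormal family in a Euclidean space $W$, and put $G=(2K)^{-1/2}$. Define

$$H_1=\mathbb R\times W,\qquad H_2=W\times E\times\mathbb R\times\mathbb R,$$

$$A_k(\alpha,w)=(w,\ \alpha\gamma(k),\ \alpha,\ 0),\qquad C=\{(\alpha,w):\alpha=1\}.$$

The operators satisfy (A2) with $a=a_0+2$. Let $Q$ be the cone of all $v\in H_2$ such that $\langle b_t,v\rangle\le0$ for all $t$ and $\langle b_*,v\rangle\le0$, where

$$b_t=(-Ge_t,\ h_i,\ \varepsilon_t,\ 2),\qquad b_*=(0,\ 0,\ -1,\ 2).$$

For $x=(\alpha,w)$ we have

$$\langle b_t,A_kx\rangle=\alpha\big(\varepsilon_t-\psi_i(k)\big)-G\langle w,e_t\rangle,\qquad\langle b_*,A_kx\rangle=-\alpha. \tag{12}$$

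The normals are linearly independent and have norm at most $3$. Any two of them, equal or not, have inner product at least $3$. The inner product of $b_*$ with any of them is at most $5$.

For a vector $\lambda\ge0$ indexed by the pairs $t$ and by $*$, put

$$y(\lambda)=\sum_\iota\lambda_\iota b_\iota,\qquad\Phi_k(\lambda)=\langle y(\lambda),A_kx\rangle-\tfrac12\|y(\lambda)\|^2 .$$

By the duality for projections onto cones, $\max_{\lambda\ge0}\Phi_k=\frac12\operatorname{dist}(A_kx,Q)^2$. The maximizer $\lambda$ is unique and satisfies $(I-P_Q)A_kx=y(\lambda)$. Moreover,

$$\langle b_\iota,A_kx\rangle\le\langle b_\iota,y(\lambda)\rangle,\quad\text{with equality if }\lambda_\iota>0. \tag{13}$$

The next lemma shows that a greedy call exposes at most one new direction $e_t$.

**Lemma 8.** *Let $x=(\alpha,w)$ be arbitrary. Let $k$ maximize $\operatorname{dist}(A_kx,Q)$, and let $\lambda$ be the corresponding maximizer of $\Phi_k$. Then at most one $t$ satisfies both $\lambda_t>0$ and $\langle w,e_t\rangle=0$.*

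**Proof.** Suppose that some $t=(i,l)$ has both properties, and put $\Sigma=\sum_\iota\lambda_\iota>0$. By (12) and (13),

$$3\Sigma\le\alpha\big(\varepsilon_t-\psi_i(k)\big).$$

So $\alpha\ne0$. If $\alpha<0$, this gives $3\Sigma\le|\alpha|/4$, whereas (13) for $b_*$ gives $|\alpha|\le5\Sigma$. This is impossible, so $\alpha>0$.

By homogeneity we may take $\alpha=1$. Then $\Sigma\le\frac23\varepsilon<\varepsilon$. Also $\lambda_*=0$, because the two sides of (13) for $b_*$ have opposite signs.

*The support of $\lambda$ has a single label.* Put $\theta_i=\sum_l\lambda_{(i,l)}/\Sigma$. For $\theta_i>0$, let $\lambda^i$ be the restriction of $\lambda$ to label $i$, divided by $\theta_i$. Then $\lambda=\sum_i\theta_i\lambda^i$, and the entries of each $\lambda^i$ sum to $\Sigma$. By (12),
$$\Phi_{k_i}(\lambda^i)=\Phi_k(\lambda^i)+\Sigma\psi_i(k).$$
Write $y_i=y(\lambda^i)$. The variance identity and $\psi_i\ge0$ give

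$$\sum_i\theta_i\Phi_{k_i}(\lambda^i)-\Phi_k(\lambda)\ge\frac12\sum_{i\ne j}\theta_i\theta_j\Big[\Sigma\big(\psi_i(k)+\psi_j(k)\big)-\tfrac12\|y_i-y_j\|^2\Big]. \tag{14}$$

Comparing the four components of $y_i$ and $y_j$, we find

$$\tfrac12\|y_i-y_j\|^2\le\tfrac12\Sigma^2\big(2G^2+\|h_i-h_j\|^2+\varepsilon^2\big)<\Sigma\varepsilon\big(1/K+\|h_i-h_j\|^2\big).$$

So every bracket in (14) is positive, by Lemma 7(b). The left side of (14) is nonpositive, since the maximality of $k$ gives
$$\Phi_{k_i}(\lambda^i)\le\tfrac12\operatorname{dist}(A_{k_i}x,Q)^2\le\Phi_k(\lambda).$$
Hence only one $\theta_i$ is positive.

*One label cannot contain two such indices.* Suppose that $t$ and $t'$ have the same label, both have the two properties, and $\varepsilon_t>\varepsilon_{t'}$. Subtracting their equalities in (13) gives

$$\varepsilon_t-\varepsilon_{t'}=G^2(\lambda_t-\lambda_{t'})+(\varepsilon_t-\varepsilon_{t'})\sum_{t''}\lambda_{t''}\varepsilon_{t''}.$$

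The last sum is at most $2\varepsilon^2\le\frac12$, and $\varepsilon_t-\varepsilon_{t'}\ge\varepsilon/K$. Therefore
$$\frac\varepsilon{2K}\le G^2\Sigma<\frac\varepsilon{2K},$$
a contradiction. $\square$

**Theorem 2.** *Fix $d\ge1$ and $s\in(0,2]$. There are $c>0$ and $a\ge1$, depending only on $d$ and $s$, with the following property. For every $n\ge1$ and every deterministic method that makes at most $n$ greedy calls, there is a finite-dimensional instance of (1) with $N=M=1$ that satisfies (A1)–(A3) and $\operatorname{dist}(0,\Gamma)\le\sqrt2$, and on which the output $\hat x$ of the method obeys*

$$r(\hat x)\ge c\,n^{-1/\beta}.$$

*If $s=2$, then $k\mapsto A_k$ can be taken to be a quadratic polynomial.*

**Proof.** Choose $c_1\le\min\{c_0,\frac16\}$ with $c_0c_1^{-p}\ge2$. Put

$$\varepsilon=c_1n^{-1/\beta},\qquad K=\lceil n^{2/\beta-1}\rceil,\qquad L=\lceil(n+1)/K\rceil,\qquad W=\mathbb R^{3n+1}.$$

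Since $1<\beta\le2$, we have $K\le n$ and $K\le2n^{2/\beta-1}$. Hence

$$n<LK\le2n,\qquad16nK\varepsilon^2\le1 .$$

By (2), $p/\beta+(2/\beta-1)(1+q/2)\ge1$. So

$$c_0\varepsilon^{-p}K^{1+q/2}\ge c_0c_1^{-p}n\ge2n\ge LK,$$

and Lemma 7 supplies at least $L$ vectors $h_i$.

For any orthonormal family $(e_t)$, formula (12) shows that

$$\Big(1,\ \sum_t\frac{\varepsilon_t}Ge_t\Big)\in\Gamma .$$

The squared norm of this point is at most $1+8LK^2\varepsilon^2\le2$.

We choose the vectors $e_t$ while the method runs. At each call, every $e_t$ not yet chosen is required to be orthogonal to the $W$-components of all points called so far, including the present one. This determines the numbers (12). The Gram matrix of the normals does not depend on the choice of $(e_t)$. Hence the maximizing indices $k$ and the multipliers $\lambda$ are determined as well.

By Lemma 8, at most one index $t$ with $e_t$ not yet chosen has $\lambda_t>0$. If there is one, choose $e_t$ now, as a unit vector that meets the requirement and is orthogonal to the vectors already chosen. The answer $y(\lambda)$ then involves only chosen vectors.

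After the method outputs $\hat x=(\alpha,w)$, choose all the remaining $e_t$ in the same way, and orthogonal to $w$ as well. Each choice involves at most $3n$ linear conditions, so it is possible in $W$. The resulting instance agrees with every answer given.

Since $LK>n$, some $t=(i,l)$ was chosen only after the output, and so $\langle w,e_t\rangle=0$. If $\alpha\le\frac12$, then $r(\hat x)\ge\operatorname{dist}(\hat x,C)\ge\frac12$. Otherwise (12) gives

$$r(\hat x)\ge\operatorname{dist}(A_{k_i}\hat x,Q)\ge\frac{\alpha\varepsilon_t}{\|b_t\|}\ge\frac\varepsilon6 .$$

Take $c=c_1/6$. $\square$

## 6. Applications

### 6.1. Finitely many operators

The convergence theorem of [3] concerns finite index sets. Our results give rates for that setting which are uniform in the number of operators.

**Corollary 1.** *Let $s\le1$. Theorem 1 remains true, with the same constant, when $\Lambda$ is any nonempty compact subset of $[0,1]^d$. Theorem 2 remains true with $\Lambda$ a subset of $[0,1]^d$ having at most $2n$ points.*

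**Proof.** Case 1 of Lemma 5 applies to any subset of the cube, and the rest of Section 4 uses only the compactness of $\Lambda$. In Section 5, take $\Lambda=\{k_1,\dots,k_L\}$. The proof of Lemma 8 compares $k$ only with these indices, and the final residual is measured at one of them. $\square$

Thus, for finite families sampled from a Lipschitz curve of operators, $n^{-5/8}$ is the best deterministic, dimension-free rate that holds uniformly in the number of samples.

### 6.2. Constraints under an uncertain displacement

Let $H_1=H_2=L^2(\mathbb R^3)$, and let $A_k$ be convolution with a kernel $\phi(\cdot-k)$. The displacement $k$ ranges over a cube in $d\le3$ of the coordinate directions. Let $C_1$ be the nonnegative cone, and let $Q_1$ impose pointwise lower and upper bounds. This is an idealized dose planning problem with uncertain positioning, of the kind that motivates [3].

By Young's inequality, (A2) holds with $s=1$ if $\phi$ is integrable and of bounded variation. It holds with $s=2$ if $\phi\in W^{2,1}(\mathbb R^3)$. When the problem is consistent, Theorem 1 gives the following rates.

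- For a kernel of bounded variation and one direction of motion, the rate is $O(n^{-5/8})$.
- For a $W^{2,1}$ kernel and one, two or three directions, the rates are $O(n^{-5/7})$, $O(n^{-3/5})$ and $O(n^{-7/13})$, respectively.

We claim only these upper bounds for this particular model.

## 7. Conclusions

For consistent split feasibility problems with a $d$-parameter family of operators of regularity $s\le2$, the optimal dimension-free rate of deterministic greedy methods is $n^{-1/\beta}$, with $\beta$ given by (2). It improves on $n^{-1/2}$ exactly when $d<2s$, and regularity beyond $s=2$ brings no further gain. An inertial method attains this rate without operator norms, and it converges strongly unless it stops at a solution.

The masses and centres used by the method are integrals of log-concave functions in dimension at most $3T$, a type for which sampling algorithms are available [21]. We have not analyzed an inexact implementation. Whether randomization can improve the number of greedy calls is also left open.

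## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[2] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[3] A.G. Gebrie, D.S. Bedane, A simple computational algorithm with inertial extrapolation for generalized split common fixed point problems, Heliyon 7 (2021) e08373.

[4] A. Uderzo, On a robust approach to "split" feasibility problems: solvability and global error bound conditions, arXiv:2505.01787 (2025).

[5] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969) 14–29.

[6] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[7] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372–376.

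[8] Y. Censor, A. Nisenbaum, S. Reich, Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201 (2026).

[9] A. Mutapcic, S. Boyd, Cutting-set methods for robust convex optimization with pessimizing oracles, Optim. Methods Softw. 24 (2009) 381–406.

[10] N. Ho-Nguyen, F. Kılınç-Karzan, Online first-order framework for robust convex optimization, Oper. Res. 66 (2018) 1670–1692.

[11] Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465 (2025).

[12] Z. Lin, Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, arXiv:2601.14680 (2026).

[13] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778 (2021).

[14] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015) 1–45.

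[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] R. Gilad-Bachrach, A. Navot, N. Tishby, Bayes and Tukey meet at the center point, in: Learning Theory (COLT 2004), Springer, 2004.

[17] M. Ledoux, Isoperimetry and Gaussian analysis, in: Lectures on Probability Theory and Statistics, Lecture Notes in Math. 1648, Springer, 1996.

[18] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[19] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[20] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[21] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[22] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.
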